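# Bounds on the number of Lagrange multipliers for network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Talluri showed that a Lagrangian relaxation attains the piecewise-linear bound for network revenue management (RM). For each resource and period, it uses one multiplier per product under independent demands and one per offer set under customer choice. We ask how far these numbers can be reduced. We allow time-varying demand and any *local* linear parametrization of the multipliers, meaning one whose basis in a period is determined by the network, the capacities, the horizon and the data of that period. For exact equivalence, neither count can be lowered in the worst case. Under a single multinomial logit model, the number required can also be exponential in the total number of resources, products and periods. On the other hand, for every choice model and horizon $\tau$, $O(\epsilon^{-2/3}\log 2\tau)$ explicit multipliers per resource and period come within a factor $1+\epsilon$ of the piecewise-linear bound. No local parametrization improves the exponent $2/3$, even with four periods and capacities of at most two.

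**Key words.** network revenue management, Lagrangian relaxation, approximate dynamic programming, customer choice, Kolmogorov widths.

In network RM a firm sells products that draw on several perishable resources, such as the legs of an itinerary or the nights of a hotel stay. The optimal policy solves a dynamic program whose state records the inventory of every resource. This program is too large to solve, so one works with upper bounds. The piecewise-linear approximation obtains a bound by making the value function separable across resources. Lagrangian relaxation obtains one by letting each resource decide on its own and paying it through multipliers.

Kunnumkal and Talluri [6] proved that the two bounds agree under independent demands. They also observed that product-specific multipliers no longer suffice under customer choice, whereas a multiplier for every offer set restores the agreement. From this they concluded that the number of multipliers is critical and seems to need tailoring to each problem [6, §4.4]. Their examples exclude two particular parametrizations. They leave open whether a better one could be small and exact, and how much a small one must lose.

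In this paper we answer both questions for local linear parametrizations, a class that includes those of [6] and that we define in §2.4. For any fixed horizon of at least four periods, the worst-case number of multipliers per resource and period needed for relative accuracy $\epsilon$ is $\Theta(\epsilon^{-2/3})$. One construction achieves this for all networks, capacities and choice models, and its size grows only logarithmically with the horizon.

Our examples also settle the exact case. In the worst case, a local parametrization that attains the piecewise-linear bound needs (i) $n$ multipliers for $n$ products with independent demands, (ii) $2^n-1$ multipliers for $n$ products under a logit model, and (iii) exponentially many multipliers under a logit model even when the whole instance is small. The lower bounds use time-varying demand and no complexity assumption. All our results concern the number of multipliers; we do not claim a polynomial-time algorithm.

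The paper proceeds as follows. In §1 we review earlier work, and in §2 we describe the two bounds and how we count multipliers. In §3 we prove the upper and lower bounds for a given accuracy. In §4 we treat exact equivalence. The appendix contains the proofs of the lemmas.

## 1 Relevant literature

Adelman [1] introduced the linear programming approach to approximate dynamic programming for network RM. Farias and Van Roy [3] proposed the piecewise-linear approximation, and Meissner and Strauss [11] carried it over to customer choice. The relaxation with product-specific multipliers is due to Topaloglu [14]. Its equivalence with the piecewise-linear approximation is proved in [6]. Vossen and Zhang [15] obtain equivalent reduced programs under both demand models, and Brown and Zhang [2] compare the two approaches for general weakly coupled problems.

The closest work is that of Kunnumkal and Talluri on customer choice. They prove the equivalence for offer set-specific multipliers [9], and they show that the choice deterministic linear program is within a factor of two of the piecewise-linear bound [8]. They also show that separation is NP-complete already for the affine approximation under a logit model [7]. This hardness does not bound the number of multipliers, since a relaxation with few multipliers may have hard subproblems. We know of no earlier lower bound that covers a general class of parametrizations. We also know of no $1+\epsilon$ guarantee for arbitrary choice models whose number of multipliers per resource and period is independent of the number of products.

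We borrow two ideas. Talluri and van Ryzin [13] observed that a single resource sees an offer set only through its revenue and its purchase probability. The rate $K^{-3/2}$ for approximating functions with one kink from a $K$-dimensional space goes back to Gluskin [4]; see Pinkus [12]. Our Lemmas 2 and 4 are versions of these classical estimates, and the proof of Lemma 2 uses the discretization of Maiorov [10] and the finite-field construction of Höllig [5]. What is new is that this approximation problem governs the Lagrangian gap from both sides, together with the networks that show it.

## 2 Network revenue management with customer choice

### 2.1 Notation

We follow the notation of [6]. Resources are indexed by $i$, products by $j$ and periods by $t=1,\dots,\tau$. Resource $i$ has initial capacity $r_i^1\ge1$. Product $j$ has fare $f_j\ge0$ and uses one unit of each resource $i\in j$. For a set $S$ of products, $i\in S$ means that some product in $S$ uses $i$. The set may be offered only if all such resources have a unit left.

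If $S$ is offered in period $t$, product $j$ is sold with probability $p_{jt}(S)$. At most one product is sold, and $p_{jt}(S)=0$ for $j\notin S$. We write
$$R_t(S)=\sum_j p_{jt}(S)f_j,\qquad Q_{it}(S)=\sum_{j\ni i}p_{jt}(S).$$
Demands are *independent* if $p_{jt}(S)=p_{jt}$ for $j\in S$. They follow a *logit* model if $p_{jt}(S)=u_j/(u_0+\sum_{k\in S}u_k)$ for $j\in S$, where $u_0$ is the no-purchase weight. We let $V^*$ denote the optimal expected revenue.

### 2.2 Piecewise-linear approximation

The piecewise-linear bound $V^{CPL}$ is the minimum of $\sum_i v_{i1}(r_i^1)$ subject to $v_{i,\tau+1}=0$ and
$$\sum_i v_{it}(r_i)\ \ge\ R_t(S)+\sum_i\Big[(1-Q_{it}(S))\,v_{i,t+1}(r_i)+Q_{it}(S)\,v_{i,t+1}(r_i-1)\Big]\tag{1}$$
for all $t$, all inventories $0\le r_i\le r_i^1$ and all $S$ that may be offered at these inventories. Terms with argument $-1$ have coefficient zero and are omitted.

### 2.3 Lagrangian relaxation

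Let $\lambda_{it}(S)$ be the amount paid to resource $i$ for offering $S$ in period $t$. Resource $i$ solves
$$\vartheta^\lambda_{it}(r)=\max_S\Big\{\lambda_{it}(S)+(1-Q_{it}(S))\,\vartheta^\lambda_{i,t+1}(r)+Q_{it}(S)\,\vartheta^\lambda_{i,t+1}(r-1)\Big\},$$
where $\vartheta^\lambda_{i,\tau+1}=0$ and only sets with $i\notin S$ are allowed at $r=0$. The resulting bound is
$$V(\lambda)=\sum_i\vartheta^\lambda_{i1}(r_i^1)+\sum_t\max_S\Big\{R_t(S)-\sum_i\lambda_{it}(S)\Big\}.\tag{2}$$
We call the maxima in (2) the *residual terms*. It is known that
$$V^*\le V^{CPL}=\min_\lambda V(\lambda);$$
see [6, Proposition 5] and [9]. Those papers set $\lambda_{it}(S)=0$ when $i\notin S$. Our construction does the same, and our lower bounds hold without this restriction. In either case $V^{CPL}\le V(\lambda)$, because the functions $\vartheta^\lambda_{it}$ satisfy (1) once the residual terms of periods $t,\dots,\tau$ are added to one of them.

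### 2.4 Counting multipliers

A *scheme* $\Lambda$ prescribes a linear space $\Lambda_{it}$ of functions of $S$ for each resource and period. Its bound is
$$V^\Lambda=\inf\{V(\lambda)\mid\lambda_{it}\in\Lambda_{it}\ \ \forall i,t\}.$$
The *number of multipliers* of resource $i$ in period $t$ is $\dim\Lambda_{it}$. Product-specific multipliers correspond to the span of the functions $p_{jt}(\cdot)$, $j\ni i$; under independent demands this gives the relaxation of [14]. Offer set-specific multipliers correspond to the span of the indicators of the offer sets.

Some restriction on schemes is necessary, since otherwise we could solve the problem first and let an optimal $\lambda_{it}$ span $\Lambda_{it}$. We call a scheme *local* if $\Lambda_{it}$ is determined by $i$, $t$, the network, the capacities, the horizon, the choice model of period $t$ and the function $R_t$. A local scheme may therefore use every coefficient of the period-$t$ constraints (1), with unlimited computation. The multipliers themselves are then optimized with full knowledge of the instance.

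Our lower bounds use instances of a simple form. A *test instance* has capacities of at most two and one *main period*, in which the *main products* are demanded. Every other period has one sure request for an *auxiliary product*. Such a product uses a single resource and plays no role in any other period. A *test family* is a finite set of test instances with the same network, capacities, horizon and main period, including the fares of the main products. A local scheme must use the same main-period spaces throughout a family. Each of our families has a distinguished resource, labeled $0$.

## 3 Number of multipliers for a given accuracy

In this section we show that the best worst-case relative gap with $K$ multipliers has order $K^{-3/2}$, for local schemes and a fixed horizon $\tau\ge4$.

**Proposition 1.** *For every $\tau$ and $\epsilon\in(0,1]$ there is a linear space $\Phi$ of functions on $[0,1]$ with*
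$$\dim\Phi\le162\,\epsilon^{-2/3}\big(1+\lceil\log_2\tau\rceil\big)$$
*such that the local scheme $\Lambda_{it}=\{S\mapsto\mathbb 1_{[i\in S]}\,\varphi(Q_{it}(S))\mid\varphi\in\Phi\}$ satisfies $V^\Lambda\le(1+\epsilon)V^{CPL}$ on every instance with horizon $\tau$.*

**Proposition 2.** *For every $K\ge1$ there are test families as follows. In each case, every local scheme that gives resource $0$ at most $K$ multipliers in the main period satisfies the stated inequality on some member of the family.*

*(i) The family has four periods and $O(K)$ resources and products. Its main period can be taken to have either independent demands or a logit model. The inequality is*
$$V^\Lambda\ge\Big(1+\frac{K^{-3/2}}{96}\Big)V^{CPL}.$$

*(ii) With $b=\lceil\log_2K\rceil+2$, the family has $4b+1$ resources, $8b+2$ products and $6b+3$ periods. Its main period has $b$ logit segments with disjoint consideration sets of size two. The inequality is*
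$$V^\Lambda\ge\Big(1+\frac{K^{-3/2}}{1280\,b}\Big)V^{CPL}.$$

Part (i) shows that the exponent in Proposition 1 is optimal. Part (ii) shows that the same rate persists, up to a logarithm, when the scheme has exponentially more multipliers than there are products.

### 3.1 Intuition behind Propositions 1 and 2

At a given inventory, the opportunity cost of offering $S$ is affine in $Q_{it}(S)$. An optimal payment is the lower envelope of these costs over the inventory levels. It is therefore a concave function of one number, and so a combination of the functions $\min\{q,\theta\}$. The kinks $\theta$ depend on the other periods, so a local scheme must be ready for all of them.

Interpolation on a grid of $K$ cells has an error of order $1/K$, but only in the cell containing the kink. We can correct this error with basis functions that are shared among many cells. The correction then leaks into the other cells, at a height that is smaller by a factor of order $\sqrt K$. This gives $K^{-3/2}$.

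For the lower bound we need an error at any single offer set to show up in the bound. We therefore build networks in which the same large collection of offer sets stays optimal wherever the kink is placed. The proofs follow.

### 3.2 Proof of Proposition 1

We begin with the shape of the optimal payments.

**Lemma 1.** *There are numbers $\kappa_t\ge0$ and $B_i\ge0$ with $\sum_t\kappa_t+\sum_iB_i=V^{CPL}$, and nonnegative concave piecewise-linear functions $g_{it}$ on $[0,1]$ with slopes in $[0,B_i]$, such that $\hat\lambda_{it}(S)=\mathbb 1_{[i\in S]}\,g_{it}(Q_{it}(S))$ satisfies*
$$R_t(S)-\sum_i\hat\lambda_{it}(S)\le\kappa_t\quad\forall t,S,\qquad\vartheta^{\hat\lambda}_{i1}(r_i^1)\le B_i\quad\forall i.$$

*Proof.* Appendix. □

**Lemma 2.** *For every integer $s\ge1$ there is a space of functions on $[0,1]$, of dimension at most $4^{s+1}$ and containing the affine functions, that approximates each function $\min\{q,\theta\}$, $\theta\in[0,1]$, with uniform error at most $4\cdot8^{-s}$.*

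*Proof.* Appendix. □

Let $s$ be the least integer with $32\cdot8^{-s}\le\epsilon$, and put $\eta=4\cdot8^{-s}\le\epsilon/8$. Then $8^s<256/\epsilon$, so $4^{s+1}\le162\,\epsilon^{-2/3}$.

With $J=\lceil\log_2\tau\rceil$, divide $[0,1]$ into the interval $[0,2^{-J}]$ and the intervals $(2^{-k},2^{1-k}]$, $k=1,\dots,J$. On each interval place a rescaled copy of the space of Lemma 2, extended by zero. Let $\Phi$ be the sum of these $J+1$ spaces.

The function $\min\{q,\theta\}$ is affine on every interval except the one that contains $\theta$. On that interval we can approximate it within $\eta$ times the length. The length is at most $1/\tau$ for the first interval, and at most $\min\{q,\theta\}$ for the others. Hence some $\varphi_\theta\in\Phi$ satisfies
$$|\varphi_\theta(q)-\min\{q,\theta\}|\le\eta\big(\min\{q,\theta\}+1/\tau\big)\quad\forall q\in[0,1].\tag{3}$$

Fix $i$ and $t$. By Lemma 1 we can write $g_{it}(q)=g_{it}(0)+\sum_\theta\alpha_\theta\min\{q,\theta\}$ as a finite sum with $\alpha_\theta\ge0$. The total $\sum_\theta\alpha_\theta$ is the initial slope, which is at most $B_i$. By (3), the function $\varphi=g_{it}(0)+\sum_\theta\alpha_\theta\varphi_\theta$ satisfies $|\varphi-g_{it}|\le\eta(g_{it}+B_i/\tau)$. Therefore $\varphi_{it}=(\varphi+\eta B_i/\tau)/(1-\eta)$ lies in $\Phi$ and satisfies
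$$g_{it}\ \le\ \varphi_{it}\ \le\ \frac{(1+\eta)\,g_{it}+2\eta B_i/\tau}{1-\eta}.$$

Set $\lambda_{it}(S)=\mathbb 1_{[i\in S]}\varphi_{it}(Q_{it}(S))$. By the left inequality, the residual term of period $t$ is at most $\kappa_t$. The value $\vartheta^\lambda_{i1}(r_i^1)$ is the largest expected total payment over a set of policies that does not depend on $\lambda$. So the right inequality gives
$$\vartheta^\lambda_{i1}(r_i^1)\le\frac{(1+\eta)B_i+2\eta B_i}{1-\eta}\le(1+8\eta)B_i.$$
Adding these bounds, we get $V(\lambda)\le\sum_t\kappa_t+(1+\epsilon)\sum_iB_i\le(1+\epsilon)V^{CPL}$. □

### 3.3 Test instances

We drop the time index for the main period. A request is *early* if it comes before the main period and *late* if it comes after it. Each resource has one of three types, with a parameter $a_i\ge0$. The last column of Table 1 gives the auxiliary revenue that the resource gives up in order to offer a set $S$ of main products.

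| Type | Capacity | Early fare | Late fare | Cost $G_i(S)$ |
|---|---|---|---|---|
| capped | 2 | $a_i$ | 1 | $\min\{a_i,Q_i(S)\}$ |
| linear | 1 | no request | $a_i$ | $a_iQ_i(S)$ |
| fixed | 1 | $a_i$ | no request | $a_i\mathbb 1_{[i\in S]}$ |

Table 1: Resource types. The request of a linear resource with $a_i=0$ may be omitted.

Let $C$ be the sum of the fares of all early and late requests, and let
$$M=\max_S\Big\{R(S)-\sum_iG_i(S)\Big\},$$
where $S$ ranges over sets of main products. We call the maximizers *tight*. The next lemma says that any variation in the error of the payments over the tight sets adds to the bound.

**Lemma 3.** *We have $V^*=V^{CPL}=C+M$. For any multipliers $\lambda$, let $e=G_0-\lambda_0$, where $\lambda_0$ is the payment to resource $0$ in the main period. Then for all tight $S$ and $S'$,*
$$V(\lambda)\ge V^{CPL}+e(S)-e(S').$$

*Proof.* Appendix. □

We write $\operatorname{osc}h=\max h-\min h$.

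**Lemma 4.** *Let $0=q_0<q_1<\dots<q_N$ have consecutive differences at least $d$, and let $h_\theta(k)=\min\{q_k,q_\theta\}$. For every linear space $L$ of functions on $\{0,\dots,N\}$ with $\dim L\le K<N$, there is $\theta\in\{1,\dots,N\}$ such that*
$$\operatorname{osc}(h_\theta-\lambda)\ge\frac{d\sqrt{N-K}}{2N}\quad\forall\lambda\in L.$$

*Proof.* Appendix. □

We always combine these lemmas in the same way. Suppose that a test family has members $\theta=1,\dots,N$ and offer sets $S_0,\dots,S_N$ with three properties:

- $Q_0(S_k)=q_k$, where the $q_k$ are as in Lemma 4.
- Resource $0$ is capped, with $a_0=q_\theta$ in member $\theta$.
- Every $S_k$ is tight in every member.

Consider a local scheme that gives resource $0$ at most $K<N$ multipliers in the main period. Restricting its space to $S_0,\dots,S_N$, we find a member on which
$$V^\Lambda\ge V^{CPL}+\frac{d\sqrt{N-K}}{2N}.\tag{4}$$
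This holds even if all other resources and periods have unrestricted multipliers.

### 3.4 Proof of Proposition 2(i)

There are resources $0,\dots,N$ and main products $1,\dots,N$, each with fare $1$. Product $j$ uses resources $0,\dots,j-1$, like a hotel stay of $j$ nights. We consider two demand models:

- Independent demands: $p_j(S)=1/N$ for $j\in S$. Put $q_k=k/N$.
- Logit: $p_j(S)=1/(N+|S|)$ for $j\in S$. Put $q_k=k/(N+k)$.

In both models the set $S_k=\{1,\dots,k\}$ has $Q_0(S_k)=q_k$, and $q_k-q_{k-1}\ge1/(4N)$.

In member $\theta$, resource $0$ is capped with $a_0=q_\theta$. Resource $\theta$ is linear, with $a_\theta=1$ in the first model and $a_\theta=1-q_\theta$ in the second. The remaining resources are linear with $a_i=0$ and receive no request. We keep all auxiliary products in the network of every member, whether or not they are requested. This gives a test family with four periods and $C\le3$.

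Let $S$ contain $\alpha$ products $j\le\theta$ and $\beta$ products $j>\theta$. In the two models, $R(S)-a_\theta Q_\theta(S)$ equals
$$\frac\alpha N\qquad\text{and}\qquad\frac{\alpha+q_\theta\beta}{N+\alpha+\beta},$$
respectively. This quantity is at most $Q_0(S)$, with equality if $\beta=0$. Since $\alpha\le\theta$, it is also at most $q_\theta$, with equality if $\alpha=\theta$. So it is at most $G_0(S)$, with equality for every $S_k$.

Thus $M=0$, every $S_k$ is tight, and $V^{CPL}\le3$. With $N=2K$ and $d=1/(4N)$, the additive gap in (4) is $K^{-3/2}/32$. □

Requests with fare zero on spare resources extend this example to any horizon $\tau>4$.

### 3.5 Proof of Proposition 2(ii)

The preceding network offsets the kink of resource $0$ by having one resource for each possible position. We now offset it one binary digit at a time.

**Demand.** The main products are $(k,0)$ and $(k,1)$ for $k=1,\dots,b$, and all have the same fare $F$. Segment $k$ arrives with probability $2^{-k}$. It chooses among $(k,0)$, $(k,1)$ and not purchasing by a logit model with equal weights.

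For $x\in\{0,1\}^b$ let $S_x=\{(k,x_k)\mid k=1,\dots,b\}$. When $S_x$ is offered, product $(k,x_k)$ sells with probability $w_k=2^{-k-1}$. The members of the family are indexed by the nonzero $y\in\{0,1\}^b$. Put
$$X_k=\sum_{l\ge k}w_lx_l,\qquad Y_k=\sum_{l\ge k}w_ly_l,\qquad Z_k=\sum_{l\ge k}w_l,$$
with empty sums equal to zero. Note that $Z_{k+1}<w_k$.

**Capped resources.** There are $2b+1$ capped resources, listed in Table 2.

| Resource | Used by | $Q_i(S_x)$ | $a_i$ |
|---|---|---|---|
| $0$ | all $(l,1)$ | $X_1$ | $Y_1$ |
| $k'$ | $(l,1)$ for $l\ge k$ | $X_k$ | $w_k(1-y_k)+Y_{k+1}$ |
| $k''$ | $(k,1)$, and $(l,0)$ for $l>k$ | $w_kx_k+Z_{k+1}-X_{k+1}$ | $w_k$ |

Table 2: Capped resources in member $y$, where $k=1,\dots,b$.

We claim that their total cost at $S_x$ is a sum of one term for each offered product. Write $G_i(S_x)=Q_i(S_x)-E_i$, where $E_i=[Q_i(S_x)-a_i]^+$, and let $D_k=X_k-Y_k$. Then $E_0=[D_1]^+$ and
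$$[D_k]^+=[w_k(x_k-y_k)+D_{k+1}]^+,\qquad E_{k'}=[w_k(x_k+y_k-1)+D_{k+1}]^+.$$
One of the numbers $x_k-y_k$ and $x_k+y_k-1$ is zero, and the other is $2x_k-1$. Since $|D_{k+1}|\le Z_{k+1}<w_k$, we obtain
$$[D_k]^++E_{k'}=[D_{k+1}]^++x_k(w_k+D_{k+1}).$$
The inequality $Z_{k+1}<w_k$ also gives $E_{k''}=x_k(Z_{k+1}-X_{k+1})$. When we sum over $k$, the terms $[D_k]^+$ telescope, and
$$E_0+\sum_k(E_{k'}+E_{k''})=\sum_kx_k(Z_k-Y_{k+1}).$$
Product $(k,0)$ uses $k-1$ capped resources and product $(k,1)$ uses $k+2$. It follows that
$$\sum_{i\text{ capped}}G_i(S_x)=\sum_k\gamma_{k,x_k},\tag{5}$$
where $\gamma_{k,0}=(k-1)w_k$ and $\gamma_{k,1}=(k+2)w_k-Z_k+Y_{k+1}$. Both numbers lie in $[0,(k+1)w_k]$.

**Fixed resources.** Let $\beta_k=2w_k/3$ and $F=6b$. Give each main product $(k,\sigma)$ a fixed resource of its own, with parameter $F\beta_k-\gamma_{k,\sigma}\ge0$. The instance now has the stated numbers of resources, products and periods. Only auxiliary fares depend on $y$, so we have a test family.

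We can write $R(S)-\sum_iG_i(S)=F\,A(S)+H(S)$, where
$$A(S)=\sum_jp_j(S)-\sum_{(k,\sigma)\in S}\beta_k,\qquad H(S)=\sum_{(k,\sigma)\in S}\gamma_{k,\sigma}-\sum_{i\text{ capped}}G_i(S).\tag{6}$$
By (5), $H(S_x)=0$. Segment $k$ contributes $w_k/3$ to $A(S)$ if exactly one of its products is offered, and zero otherwise. So all the sets $S_x$ have the same value.

To see that they are tight, suppose that $S$ contains neither or both of the products of segment $k$. Offer that segment only $(k,0)$ instead. This raises $F\,A$ by $2bw_k$. Each capped cost is nondecreasing in $Q_i$ with slope at most one, so we can bound the change in $H$:

- If neither product was offered, the capped costs rise by at most $(k-1)w_k=\gamma_{k,0}$. Hence $H$ does not fall.
- If both were offered, the sale probability of $(k,0)$ rises by $w_k/3$. Hence $H$ falls by at most $\gamma_{k,1}+(k-1)w_k/3\le(4k+2)w_k/3\le2bw_k$.

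Repeating this step turns any $S$ into some $S_x$ without lowering its value. Every $S_x$ is therefore tight in every member.

**The gap.** The auxiliary fares total at most $\frac32(2b+1)$ on the capped resources and at most $4b$ on the fixed ones. Also $M\le b$. Hence $V^{CPL}\le10b$.

The numbers $Q_0(S_x)=X_1$ form a grid with $N=2^b-1$ and $d=2^{-b-1}$, and $a_0=Y_1$ runs through its nonzero points. Since $4K\le2^b<8K$, we have $N-K\ge2^{b-1}$. The additive gap in (4) is thus at least $2^{-3b/2-5/2}\ge K^{-3/2}/128$. □

## 4 Number of multipliers for exact equivalence

We now return to the two equivalence results stated in [6].

**Proposition 3.** *For all $n,b\ge1$ there are test families as follows. A local scheme can satisfy $V^\Lambda=V^{CPL}$ on all members only if it gives resource $0$, in the main period, at least*

*(i) $n$ multipliers, for a family with $n$ main products and independent demands;*

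*(ii) $2^n-1$ multipliers, for a family with $n$ main products under a single logit model and $2^n$ resources;*

*(iii) $2^b-1$ multipliers, for a family with a single logit model in the main period and only $4b+1$ resources, $8b+2$ products and $6b+3$ periods.*

Parts (i) and (ii) say that not one multiplier can be saved on resource $0$. It needs one for each product in demand in the first case, and one for each nonempty set of such products in the second. Part (iii) shows that exponential growth does not require a large network.

### 4.1 Proof of Proposition 3

The gap in (4) is positive whenever $K<N$. So it suffices to give families with the three properties of §3.3 and the stated values of $N$.

(i) Take the family of §3.4 with independent demands and $N=n$.

(ii) Give main product $j$ the logit weight $u_j=2^{-j}$, let $u_0=1$, and give all main products the fare $F$. Let resource $0$ be used by all of them. The $2^n$ values of $Q_0(S)$ are distinct; call them $0=q_0<\dots<q_N$, where $N=2^n-1$.

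For each nonempty set $T$ of main products, add a fixed resource used by exactly the main products in $T$. Its cost is $a_T\chi_T(S)$, where $\chi_T(S)=\mathbb 1_{[S\cap T\ne\emptyset]}$. The functions $1-\chi_T$, together with the constant $1$, are the monomials in the indicators $\mathbb 1_{[j\notin S]}$. Hence the $\chi_T$ form a basis of the functions that vanish at $\emptyset$, and there are coefficients $c_T^\theta$ with
$$\min\{q_\theta,Q_0(S)\}=\sum_Tc^\theta_T\,\chi_T(S).$$

Next, take independent exponential clocks with rates $u_0,u_1,\dots,u_n$. Let $\pi_T>0$ be the probability that $T$ is the set of clocks that ring before clock $0$. Some clock in $S$ rings before clock $0$ with probability $Q_0(S)$. So $R(S)=F\sum_T\pi_T\chi_T(S)$.

Choose $F>0$ such that $F\pi_T\ge c_T^\theta$ for all $T$ and $\theta$. In member $\theta$, let resource $0$ be capped with $a_0=q_\theta$, and let $a_T=F\pi_T-c^\theta_T$. Then $R-\sum_iG_i$ is identically zero, so every offer set is tight in every member.

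(iii) Take the network of §3.5 with a single logit model. Both $(k,0)$ and $(k,1)$ have weight $3^{-k}$, and $u_0=1$. Let $U=\sum_k3^{-k}$. Under $S_x$, product $(k,x_k)$ sells with probability $w_k=3^{-k}/(1+U)$.

These probabilities satisfy $Z_{k+1}<w_k$. This is the only property of them used to derive (5), and it also makes the $2^b$ values of $X_1$ distinct.

Now let $\beta_k=3^{-k}/(1+U)^2$. If $S$ has total weight $u$, then (6) gives
$$A(S)=\frac u{1+u}-\frac u{(1+U)^2}.$$
The right side is strictly concave in $u$ and is maximized at $u=U$. By uniqueness of finite ternary expansions, $u=U$ holds exactly for the sets $S_x$. We still have $H(S_x)=0$, and $H$ does not depend on $F$. There are finitely many $S$ and $y$. So one sufficiently large $F$ makes all parameters $F\beta_k-\gamma_{k,\sigma}$ nonnegative and every $S_x$ tight in every member. □

## 5 Conclusions

We have obtained the following results for local schemes with time-varying demand. (1) The multiplier counts in the two equivalence results of Kunnumkal and Talluri cannot be reduced in the worst case. (2) Under a single logit model, exact equivalence can require a number of multipliers exponential in the numbers of resources, products and periods. (3) For a fixed horizon of at least four periods, $\Theta(\epsilon^{-2/3})$ multipliers per resource and period are necessary and sufficient for relative accuracy $\epsilon$. The basis that achieves this needs no tailoring to the problem, as it sees an offer set only through whether it uses the resource and the probability of selling a unit of it.

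Our construction leaves in place the maximization over offer sets in (2), whose difficulty depends on the choice model. We also do not know whether the factor $\log2\tau$ in Proposition 1 can be removed.

## Appendix

### Proof of Lemma 1:

Let $v$ be an optimal solution of the program in §2.2. We first make it nondecreasing in the inventory by replacing $v_{it}(r)$ with $\min\{v_{it}(r')\mid r\le r'\le r_i^1\}$. The objective is unchanged.

To check (1) at inventories $r_i$, take minimizers $r_i'\ge r_i$ for period $t$. Any $S$ allowed at $(r_i)$ is allowed at $(r_i')$. The old constraint at $(r_i')$ has the same left side as the new constraint at $(r_i)$, and its right side is at least as large. So we may assume that every $v_{it}$ is nondecreasing.

Define
$$\kappa_{it}=\min_{0\le r\le r_i^1}\{v_{it}(r)-v_{i,t+1}(r)\},\qquad\bar v_{it}(r)=v_{it}(r)-\sum_{t'=t}^\tau\kappa_{it'},$$
and let $\kappa_t=\sum_i\kappa_{it}$ and $B_i=\bar v_{i1}(r_i^1)$. Then $\sum_t\kappa_t+\sum_iB_i=V^{CPL}$. Constraint (1) for $S=\emptyset$, at the minimizing inventories, gives $\kappa_t\ge0$.

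The function $\bar v_{it}(r)$ is nondecreasing in $r$, nonincreasing in $t$ and zero at $t=\tau+1$. Its values therefore lie in $[0,B_i]$. Let
$$g_{it}(q)=\min_{1\le r\le r_i^1}\Big\{\bar v_{it}(r)-\bar v_{i,t+1}(r)+q\big[\bar v_{i,t+1}(r)-\bar v_{i,t+1}(r-1)\big]\Big\}.$$
This is a minimum of affine functions with nonnegative intercepts and slopes in $[0,B_i]$.

Given $t$ and $S$, let $r_i$ attain $g_{it}(Q_{it}(S))$ if $i\in S$, and let it attain $\kappa_{it}$ otherwise. Then $S$ may be offered, and (1) reads $\kappa_t+\sum_i\hat\lambda_{it}(S)\ge R_t(S)$.

Finally, for every $r$ and every $S$ allowed for resource $i$ at $r$,
$$\bar v_{it}(r)\ge\hat\lambda_{it}(S)+(1-Q_{it}(S))\,\bar v_{i,t+1}(r)+Q_{it}(S)\,\bar v_{i,t+1}(r-1).$$
This follows from the definition of $g_{it}$ if $i\in S$, and from monotonicity in $t$ if $i\notin S$. Backward induction gives $\vartheta^{\hat\lambda}_{it}\le\bar v_{it}$. □

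### Proof of Lemma 2:

For $\ell=0,\dots,s$, divide $[0,1]$ into $2^{2s+\ell}$ equal *cells of level $\ell$*. For a cell $I$, let $T_I$ be the tent function that vanishes outside $I$ and equals one at its midpoint.

Let $h(q)=\min\{q,\theta\}$, and let $h^\ell$ be its piecewise-linear interpolant at level $\ell$. The two functions differ only on a cell $I_\ell$ containing $\theta$, and there by at most $|I_\ell|/4$. Hence
$$h^s=h^0+\sum_{\ell=0}^{s-1}c_\ell T_{I_\ell},\qquad0\le c_\ell\le\tfrac14\,2^{-2s-\ell},\qquad|h-h^s|\le\tfrac14\,8^{-s}.\tag{7}$$

For $\ell<s$, take the finite field with $P_\ell=2^{s-\lfloor\ell/2\rfloor}$ elements. It has $P_\ell^6\ge2^{3s}$ polynomials of degree at most five. We can therefore assign distinct polynomials $\rho_I$ to the cells of level $\ell$. For field elements $\alpha$ and $\beta$, define
$$\varphi_{\ell,\alpha,\beta}=\sum_{I:\ \rho_I(\alpha)=\beta}T_I,$$
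where the sum is over cells of level $\ell$.

Our space is spanned by these functions and by the continuous functions that are affine on each cell of level $0$. Its dimension is at most
$$4^s+1+\sum_{\ell<s}P_\ell^2\ \le\ 4^s+1+\tfrac83\,4^s\ \le\ 4^{s+1}.$$

Consider the average $P_\ell^{-1}\sum_\alpha\varphi_{\ell,\alpha,\rho_I(\alpha)}$. It contains $T_I$ with coefficient one. Every other tent has coefficient at most $5/P_\ell$, because two of our polynomials agree at no more than five points. The cells of one level have disjoint interiors, so the average is within $5/P_\ell$ of $T_I$ everywhere.

Replacing each tent in (7) by its average gives an element of the space whose distance from $h$ is at most
$$\tfrac14\,8^{-s}+\tfrac54\,8^{-s}\sum_{\ell\ge0}2^{-\lceil\ell/2\rceil}=4\cdot8^{-s}.\qquad\square$$

### Proof of Lemma 3:

Let $C_i$ be the sum of the fares of the early and late requests for resource $i$.

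We first bound $V^{CPL}$ from above. In the main period, pay resource $i$ the cost $G_i$ of the set of main products offered. In every other period, pay the whole revenue to the resource requested and nothing to the others. The residual terms then sum to $M$. Each resource earns at most $C_i$:

- A capped resource that rejects its early request earns at most $\max_SG_i(S)+1\le a_i+1$. If it accepts, it earns at most $a_i+\max_S\{G_i(S)+1-Q_i(S)\}\le a_i+1$.
- A linear resource earns at most $a_iQ_i(S)+a_i(1-Q_i(S))=a_i$.
- A fixed resource earns $a_i$ from its early request or at most $a_i$ in the main period, but not both.

Thus $V^{CPL}\le C+M$.

Next, for a set $S$ of main products, we define the *$S$-plan* of resource $i$. It offers $S$ in the main period, and it accepts its late request if it has one and a unit is left. A capped resource accepts its early request if and only if $Q_i(S)<a_i$. A fixed resource accepts its early request if and only if $i\notin S$. For each type the plan is feasible, and its expected auxiliary revenue is $C_i-G_i(S)$.

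If all resources follow the $S$-plan for one tight $S$, we obtain a feasible network policy with expected revenue $C+M$. Hence $V^*=V^{CPL}=C+M$.

Now let $\lambda$ be arbitrary. We bound each term of (2) from below by a particular choice. Resource $0$ follows the $S'$-plan, the other resources follow the $S$-plan, and the residual term of the main period uses $S$.

In the period of an auxiliary product $j$, the resource that it uses offers $\{j\}$ with some probability $\pi$ and $\emptyset$ otherwise. Let every other resource, and the residual term, randomize between these two sets with the same probabilities. This is feasible and leaves their inventories unchanged, because $j$ uses none of them. The multipliers of that period cancel in expectation, leaving $\pi f_j$. Therefore
$$\begin{aligned}V(\lambda)&\ge R(S)-\sum_i\lambda_i(S)+\sum_{i\ne0}\big[\lambda_i(S)+C_i-G_i(S)\big]+\lambda_0(S')+C_0-G_0(S')\\&=C+M+e(S)-e(S').\qquad\square\end{aligned}$$

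### Proof of Lemma 4:

For a function $h$ on $\{0,\dots,N\}$, let $\sigma_k(h)=(h(k)-h(k-1))/(q_k-q_{k-1})$ for $k=1,\dots,N$, and let $\sigma_{N+1}(h)=0$. Define $\mathcal Dh\in\mathbb R^N$ by $(\mathcal Dh)_k=\sigma_k(h)-\sigma_{k+1}(h)$. The map $\mathcal D$ is linear and satisfies $\|\mathcal Dh\|_\infty\le2\operatorname{osc}(h)/d$. It sends $h_\theta$ to the unit vector $\boldsymbol e^\theta$.

The squared Euclidean distances of the $N$ unit vectors from the subspace $\mathcal DL$ sum to its codimension, which is at least $N-K$. So some $\boldsymbol e^\theta$ is at distance at least $\sqrt{(N-K)/N}$ from $\mathcal DL$. For this $\theta$ and every $\lambda\in L$,
$$\frac2d\operatorname{osc}(h_\theta-\lambda)\ \ge\ \|\boldsymbol e^\theta-\mathcal D\lambda\|_\infty\ \ge\ \frac{\|\boldsymbol e^\theta-\mathcal D\lambda\|_2}{\sqrt N}\ \ge\ \frac{\sqrt{N-K}}N.\qquad\square$$
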